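# Hölder Well-Posedness for Convex Set Optimization Problems and Its Dependence on the Set Order Relation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex, lower semicontinuous set optimization problems with compact feasible sets of arbitrary dimension, whose values are compact convex subsets of a fixed ball in $\mathbb R^d$. For the lower set less relation, one explicit scalarization selects a minimal solution whose value is Hölder well-posed, both along minimizing sequences and under perturbations within this class. The exponent is $2/(d+1)$ for $d\ge4$ and $1/2$ for $d=2,3$, with a logarithmic loss for $d=3$. Neither strict convexity nor compactness of the solution set is required. No selection rule has an exponent above $2/(d+1)$. For the upper set less and set less relations, every exponent below $1/d$ is attained, but no rule that is independent of irrelevant alternatives has an exponent above $2/(d+2)$. For such rules and $d\ge3$, these two relations are therefore strictly less stable than the lower one.

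**Keywords** Set order relation · Convex set optimization · Well-posedness · Hölder stability · Scalarization

**Mathematics Subject Classification** 49K40 · 90C29 · 90C31 · 52A20

## 1 Introduction

Well-posedness expresses two requirements on an optimization problem. Tikhonov's requirement [19] is that approximate solutions be close to exact ones. Hadamard's is that the answer change little when the data change little. To use either in computation, one needs a rate.

In set optimization, the values of the objective are compared by a set order relation, usually the lower set less relation $\le^l$, the upper set less relation $\le^u$, or the set less relation $\le^s$ [15, 16]. Zhang et al. [22] introduced well-posedness for such problems, and it was developed in [5, 6, 11, 12]. Vui et al. [21] treated the three relations together and linked well-posedness to the stability of approximate solutions. Their results are qualitative and take the same form for all three relations. They also showed that generalized well-posedness forces the solution set to be compact. This fails even for a linear objective on a compact convex set (Example 1).

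In vector optimization, semicontinuity of minimal points was studied in [2], and condition numbers of convex problems in [3]. From convex sets of bounded dimension, the Steiner point and Shvartsman's extension of it select a point in a Lipschitz way (see [10]), but this point need not be minimal. We know of no published rate that holds for minimal solutions of all convex set optimization problems with values in a given ball.

We ask how well-posed a minimal solution can always be chosen, and whether the answer depends on the relation. Errors must be measured in the values, because the minimizer of $\varepsilon x$ on $[-1,1]$ already jumps at $\varepsilon=0$. For convex, lower semicontinuous problems with compact feasible sets and compact convex values in the unit ball of $\mathbb R^d$, $d\ge2$, we prove the following.

- For $\le^l$, minimizing $\int_{|y|\le7}\operatorname{dist}(y,F(x)+K)^2\,dy$ meets both requirements with exponent $\min\{1/2,\,2/(d+1)\}$, up to a logarithm when $d=3$. Here $F$ is the objective and $K$ is the ordering cone. The constant does not depend on the problem or on the number of variables (Theorem 1).
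- For $\le^u$ and $\le^s$, every exponent below $1/d$ is attained (Theorem 2).
- For all three relations, the same rates hold on an increasing sequence of compact sets of solutions, with constants depending on the index. Their values are dense among the minimal values (Theorem 3).
- No rule for selecting a minimal solution has an exponent above $2/(d+1)$ (Theorem 4).
- A rule satisfying Nash's independence of irrelevant alternatives has exponent at most $1/2$, and at most $2/(d+2)$ for $\le^u$ and $\le^s$ (Theorem 5).

Thus the optimal exponent for $\le^l$ is determined for $d\ge3$. In these dimensions, no scalarization with unique optimal values can match it for the other two relations. The exact exponent for those two relations remains open.

Section 2 fixes the setting. Section 3 constructs well-posed solutions, and Section 4 proves the impossibility results.

## 2 Preliminaries

Let $d\ge2$, let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $K$ be a closed convex pointed cone with nonempty interior. Fix $e\in\operatorname{int}K$, scaled so that $e+\mathbb B\subset K$. Let $\mathcal C$ be the family of nonempty compact convex subsets of $\mathbb B$. It is compact in the Hausdorff metric $H$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $K$, $e$ and fixed parameters, but never on the problem. We write $t_+=\max\{t,0\}$.

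The three relations are given by
$$A\le^lB\iff B\subset A+K,\qquad A\le^uB\iff A\subset B-K,$$
and $A\le^sB$ if both hold. For $\alpha\in\{l,u,s\}$, we write $A\sim^\alpha B$ if $A\le^\alpha B$ and $B\le^\alpha A$.

The set
$$V=\{v\in\mathbb R^d\mid \langle v,k\rangle\ge0\text{ for all }k\in K,\ \langle v,e\rangle=1\}$$
is a compact convex subset of $\mathbb B$ of dimension $d-1$. For a compact convex set $A$ and $v\in V$, put
$$\sigma_A^l(v)=\min_{a\in A}\langle v,a\rangle,\qquad \sigma_A^u(v)=\max_{a\in A}\langle v,a\rangle .$$
These functions are affine in $A$ under Minkowski convex combinations. For $A\in\mathcal C$, they are $1$-Lipschitz and bounded by $1$. Let $I(l)=\{l\}$, $I(u)=\{u\}$ and $I(s)=\{l,u\}$. The separation theorem gives the following description.

**Lemma 1** [14] *For compact convex sets $A,B$ and $t\in\mathbb R$, we have $A\le^\alpha B+te$ if and only if $p_\alpha(A,B)\le t$, where*
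$$p_\alpha(A,B):=\max_{\beta\in I(\alpha)}\ \max_{v\in V}\big(\sigma_A^\beta(v)-\sigma_B^\beta(v)\big).$$

The function $p_\alpha$ is a scalarization of Gerstewitz type (compare [13]). It satisfies the triangle inequality and is convex in $A$. We measure the distance between values by
$$\rho_\alpha(A,B)=\max\{p_\alpha(A,B),\,p_\alpha(B,A)\}.$$
This pseudometric vanishes exactly when $A\sim^\alpha B$, and it is at most $2$ on $\mathcal C$. Moreover,
$$\rho_l(A,B)\le H(A+K,B+K)\le|e|\,\rho_l(A,B).$$

For a map $F:M\to\mathcal C$, consider the problem
$$(\mathrm P_\alpha)\qquad \alpha\text{-Min}\,F(x)\quad\text{subject to}\quad x\in M.$$
A point $\bar x\in M$ is an *$\alpha$-minimal solution* if $x\in M$ and $F(x)\le^\alpha F(\bar x)$ imply $F(x)\sim^\alpha F(\bar x)$. These points form the set $\alpha\text{-Min}\,F$.

**Definition 1** The class $\mathcal P_\alpha$ consists of all maps $F:M\to\mathcal C$ with the following properties.

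(a) $M$ is a nonempty compact convex subset of some Hausdorff topological vector space.

(b) $F(tx+(1-t)y)\le^\alpha tF(x)+(1-t)F(y)$ for all $x,y\in M$ and $t\in[0,1]$.

(c) For all $x\in M$ and $\varepsilon>0$, we have $F(x)\le^\alpha F(x')+\varepsilon e$ for all $x'\in M$ near $x$.

The lower semicontinuity condition (c) holds for continuous maps. For $\alpha=l$, it also holds for upper semicontinuous set-valued maps. In particular, every map $M\to\mathcal C$ with compact convex graph belongs to $\mathcal P_l$.

The following classical example shows that these problems need not be generalized well-posed.

*Example 1* Let $K=\mathbb R^3_+$ and $x(t)=(1-\cos t,\,1-\sin t,\,0)$ for $0\le t\le\pi/2$. Let $M$ be the convex hull of this arc and $(0,1,-1)$, and let $F(x)=\{x/2\}$. For $t>0$, the point $x(t)$ is the only minimizer of $x_1\cos t+x_2\sin t$ on $M$, so it is $\alpha$-minimal. The point $x(0)$ is not. Thus $\alpha\text{-Min}\,F$ is not closed, and $(\mathrm P_\alpha)$ is not generalized well-posed by [21, Theorem 1].

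For $F,G\in\mathcal P_\alpha$, possibly with different feasible sets, let $D(F,G)$ be the infimum of the numbers $t\ge0$ such that
$$\forall x\ \exists y:\ G(y)\le^\alpha F(x)+te\qquad\text{and}\qquad\forall y\ \exists x:\ F(x)\le^\alpha G(y)+te .$$
We always have $D(F,G)\le2$. If the feasible sets agree, then $D(F,G)\le\sup_xH(F(x),G(x))$.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. The last condition gives $t\le C\omega(t)$ on bounded intervals.

**Definition 2** A *rule* assigns to every $F\in\mathcal P_\alpha$ a point $x_F\in\alpha\text{-Min}\,F$. We write $S(F)=F(x_F)$.

(a) The rule is *$\omega$-stable* if there is a constant $C$ such that
$$\rho_\alpha(S(F),S(G))\le C\omega(D(F,G))\qquad\text{for all }F,G\in\mathcal P_\alpha.\tag{1}$$

(b) It is *$\omega$-well-posed* if, in addition, for all $F\in\mathcal P_\alpha$, $x\in M$ and $\varepsilon\ge0$,
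$$F(x)\le^\alpha S(F)+\varepsilon e\ \Longrightarrow\ \rho_\alpha(F(x),S(F))\le C\omega(\varepsilon).\tag{2}$$

(c) It is *consistent* if $S(F|_{M'})\sim^\alpha S(F)$ whenever $M'\subset M$ is a compact convex set containing $x_F$.

Conditions (1) and (2) are the requirements of Hadamard and Tikhonov. Consistency is Nash's independence of irrelevant alternatives [18]. Minimizing a fixed function of $F(x)$ is consistent whenever the minimizing value is always unique up to $\sim^\alpha$.

We use the following standard Sobolev inequalities; see [20] for (ii) and [7] for (iv).

**Lemma 2** *Let $U\subset\mathbb R^k$ be a compact convex set with nonempty interior, and let $f$ be Lipschitz on $U$. The following hold, with constants independent of $f$ and, in* (ii), *of $q$.*

(i) *If $k=1$, then $\|f\|_\infty\le C\|f\|_{H^1}$.*

(ii) *If $k=2$, then $\|f\|_{L^q}\le C\sqrt q\,\|f\|_{H^1}$ for all $q\ge2$.*

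(iii) *If $k\ge3$, then $\|f\|_{L^{2k/(k-2)}}\le C\|f\|_{H^1}$.*

(iv) *If $0<\kappa<1$, then $\|f\|^2_{L^{2k/(k-\kappa)}}\le C\,Q_\kappa(f)$, where*
$$Q_\kappa(f)=\int_Uf^2+\int_U\int_U\frac{(f(v)-f(w))^2}{|v-w|^{k+\kappa}}\,dv\,dw .$$

## 3 Hölder Well-Posedness for Convex Set Optimization Problems

For $\Phi:\mathcal C\to\mathbb R$, put
$$\Delta_\Phi(A,B)=\Phi(A)+\Phi(B)-2\Phi\big(\tfrac12A+\tfrac12B\big).$$
The next proposition adapts the usual passage from a growth condition to stability (see [4]).

**Proposition 1** *Suppose that, for some $L\ge1$ and all $A,B\in\mathcal C$,*
$$\Phi(A)-\Phi(B)\le L\,p_\alpha(A,B)_+,\tag{3}$$
$$\Delta_\Phi(A,B)\ge0\quad\text{and}\quad\rho_\alpha(A,B)\le L\,\omega(\Delta_\Phi(A,B)).\tag{4}$$
*Then, for every $F\in\mathcal P_\alpha$, the function $\Phi\circ F$ has minimizers. They are $\alpha$-minimal and have equivalent values. Choosing a minimizer is a consistent $\omega$-well-posed rule, with a constant depending only on $L$ and $\omega$.*

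*Proof* By (3), $\Phi$ is nondecreasing and $\Phi\circ F$ is lower semicontinuous. Hence a minimizer $\bar x$ exists. For $x\in M$, convexity of $F$ gives
$$\Phi\big(\tfrac12F(x)+\tfrac12F(\bar x)\big)\ge\Phi\big(F(\tfrac12x+\tfrac12\bar x)\big)\ge\Phi(F(\bar x)).$$
By (4),
$$\rho_\alpha(F(x),F(\bar x))\le L\,\omega\big(\Phi(F(x))-\Phi(F(\bar x))\big).\tag{5}$$
This proves that the minimizing value is unique up to equivalence, and hence that the rule is consistent. Together with (3), it gives (2). Taking $\varepsilon=0$ in (2) shows that $\bar x$ is $\alpha$-minimal.

Let $\bar y$ minimize $\Phi\circ G$, and let $D(F,G)<t\le3$. There are $x,y$ with $G(y)\le^\alpha F(\bar x)+te$ and $F(x)\le^\alpha G(\bar y)+te$. Then
$$\Phi(F(x))\le\Phi(G(\bar y))+Lt\le\Phi(G(y))+Lt\le\Phi(F(\bar x))+2Lt .$$
By (5), $p_\alpha(F(\bar x),G(\bar y))\le L\omega(2Lt)+t\le C\omega(t)$. Exchanging $F$ and $G$ and letting $t\downarrow D(F,G)$ proves (1). □

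For the lower relation, put $\Omega=7\mathbb B$ and
$$d_A(y)=\operatorname{dist}(y,A+K),\qquad\Phi_l(A)=\int_\Omega d_A(y)^2\,dy .$$
Define the modulus $\omega_d$ by $\omega_d(0)=0$ and, for $t>0$,
$$\omega_d(t)=\begin{cases}t^{1/2}&\text{if }d=2,\\ \big(t\log(2+1/t)\big)^{1/2}&\text{if }d=3,\\ t^{2/(d+1)}&\text{if }d\ge4.\end{cases}$$

**Theorem 1** *The function $\Phi_l$ satisfies* (3) *and* (4) *with $\alpha=l$ and $\omega=\omega_d$. Consequently, minimizing $\Phi_l\circ F$ is a consistent $\omega_d$-well-posed rule on $\mathcal P_l$, with a constant depending only on $K$ and $e$.*

*Proof* If $A\le^lB+te$ with $t\ge0$, then $d_A\le d_B+t|e|$. Since $d_A+d_B\le16$ on $\Omega$, we get
$$d_A^2-d_B^2\le16|e|\,t\quad\text{on }\Omega.\tag{6}$$
This proves (3). We prove (4) in three steps.

*Step 1: the convexity defect dominates a Dirichlet integral.* Let $P_A$ be the metric projection onto $A+K$. It is nonexpansive, and $\nabla(d_A^2/2)(y)=y-P_Ay$. Hence
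$$\psi=\tfrac12(d_B^2-d_A^2)$$
has the $2$-Lipschitz gradient $P_A-P_B$. The point $\frac12(P_Ay+P_By)$ belongs to $\frac12A+\frac12B+K$, so the parallelogram identity gives
$$2d_{(A+B)/2}(y)^2\le d_A(y)^2+d_B(y)^2-\tfrac12|P_Ay-P_By|^2 .$$
Integrating, we obtain
$$E:=\int_\Omega|\nabla\psi|^2\le2\Delta_{\Phi_l}(A,B).\tag{7}$$

*Step 2: $\psi$ is large on a tube.* Let $\eta=H(A+K,B+K)\le2$, and assume $\eta>0$. Since $|d_A-d_B|\le\eta$ and $d_A(y),d_B(y)\le|y|+1$,
$$|\psi(y)|\le\eta(|y|+1).\tag{8}$$
For $y\in\Omega$ and a unit vector $w$, Taylor's formula and (8) give
$$\sqrt\eta\,\langle\nabla\psi(y),w\rangle\le\psi(y+\sqrt\eta\,w)-\psi(y)+\eta\le21\eta .$$
Thus $|\nabla\psi|\le21\sqrt\eta$ on $\Omega$.

We have $d_B(a+k)\le d_B(a)$ for $k\in K$. So, after exchanging $A$ and $B$ if necessary, there is $a\in A$ with $d_B(a)=\eta$. Put $n=(a-P_Ba)/\eta$. For $t\ge0$, we have $d_B(a+tn)=t+\eta$ and $d_A(a+tn)\le t$, and hence $\psi(a+tn)\ge t\eta$.

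For $4\le t\le5$, the $(d-1)$-dimensional disc
$$U_t=\{a+tn+z\mid z\perp n,\ |z|\le1\}$$
lies in $\Omega$. The gradient bound now yields
$$\psi(a+tn+z)\ge3\eta\qquad\text{if }4\le t\le5,\ z\perp n,\ |z|\le\sqrt\eta/21 .\tag{9}$$

*Step 3: the energy of the tube.* Let $f=(\psi-2\eta)_+$. By (8), $f$ vanishes on $\mathbb B$, so Poincaré's inequality gives $\|f\|^2_{H^1(\Omega)}\le CE$. By Fubini's theorem, $\|f\|^2_{H^1(U_t)}\le CE$ for some $t\in[4,5]$. By (9), $f\ge\eta$ on a subset of $U_t$ of measure $c\eta^{k/2}$, where $k=d-1$. We apply Lemma 2 on $U_t$.

If $d=2$, we get $\eta^2\le CE$. If $d\ge4$, we get
$$CE\ge\eta^2\big(\eta^{k/2}\big)^{(k-2)/k}=\eta^{(d+1)/2}.$$
If $d=3$, we take $q=2+\log(2/\eta)$. Then $\eta^{2/q}\ge c$, so $\eta^2\le CqE$. Either $\eta^2\le E$, or else $q\le C\log(2+1/E)$.

In all cases, $\rho_l(A,B)\le\eta\le C\omega_d(E)$. Together with (7), this proves (4). □

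The reflected function $A\mapsto-\Phi_l(-A)$ is nondecreasing for $\le^u$, but it is concave. The other two relations therefore need a different construction.

**Theorem 2** *Let $\alpha\in\{u,s\}$ and $0<\gamma<1/d$. There is a function $\Phi_\alpha$ satisfying* (3) *and* (4) *with $\omega(t)=t^\gamma$. Consequently, $\mathcal P_\alpha$ has a consistent $t^\gamma$-well-posed rule.*

*Proof* Let $k=d-1$, and choose $\kappa\in(0,1)$ with $d+1-\kappa\le1/\gamma$. With $Q_\kappa$ taken on $V$, put
$$J(f)=\Lambda\int_Vf+Q_\kappa(f),\qquad\Phi_\alpha(A)=\sum_{\beta\in I(\alpha)}J(\sigma_A^\beta).$$
Let $f,g$ be $1$-Lipschitz and bounded by $1$. By symmetry of the kernel, $J(f)-J(g)=\int_V(f-g)\,m$, where
$$m(v)=\Lambda+(f+g)(v)+2\int_V\frac{(f+g)(v)-(f+g)(w)}{|v-w|^{k+\kappa}}\,dw .$$
Since $\kappa<1$, the last integral converges absolutely and is bounded independently of $f$, $g$ and $v$. Fix $\Lambda$ so large that always $0\le m\le2\Lambda$. Then (3) holds.

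Next, $J(f)+J(g)-2J(\frac12f+\frac12g)=\frac12Q_\kappa(f-g)$. Let $\eta=\|f-g\|_\infty\le2$. Since $f-g$ is $2$-Lipschitz and $V$ is convex, $|f-g|\ge\eta/2$ on a set of measure at least $c\eta^k$. By Lemma 2 (iv),
$$Q_\kappa(f-g)\ge c\eta^{2+k-\kappa}=c\eta^{d+1-\kappa}\ge c\eta^{1/\gamma}.$$
This proves (4). □

These theorems select one value for each problem. Adding a reference set lets us approximate all minimal values, in the spirit of the density theorem of Arrow, Barankin and Blackwell [1].

**Theorem 3** *Let $\omega=\omega_d$ if $\alpha=l$, and let $\omega(t)=t^\gamma$ with $0<\gamma<1/d$ otherwise. There are constants $C_m$ and, for every $F\in\mathcal P_\alpha$, nonempty compact sets*
$$E_1(F)\subset E_2(F)\subset\dots\subset\alpha\text{-Min}\,F$$
*with the following properties.*

(i) *If $z\in E_m(F)$, $\varepsilon\ge0$ and $F(x)\le^\alpha F(z)+\varepsilon e$, then $\rho_\alpha(F(x),F(z))\le C_m\omega(\varepsilon)$.*

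(ii) *For all $G\in\mathcal P_\alpha$ and $z\in E_m(F)$, there is $y\in E_m(G)$ with $\rho_\alpha(F(z),G(y))\le C_m\omega(D(F,G))$.*

(iii) *If $z_n\in E_m(F)$, $0\le\varepsilon_n\to0$ and $F(x_n)\le^\alpha F(z_n)+\varepsilon_ne$, then every cluster point of $\{x_n\}$ lies in $E_m(F)$.*

(iv) *For every $\bar x\in\alpha\text{-Min}\,F$, we have $\inf_{z\in E_m(F)}\rho_\alpha(F(z),F(\bar x))\to0$ as $m\to\infty$.*

*Proof* For $R\in\mathcal C$ and $0\le\lambda\le m$, let
$$\Phi^{R,\lambda}(A)=\Phi_\alpha(A)+\lambda\,p_\alpha(A,R).$$
This function satisfies (3) and (4) with $L+m$ in place of $L$. Let $E_m(F)$ be the set of points that minimize $\Phi^{R,\lambda}\circ F$ for some $(R,\lambda)\in\mathcal C\times[0,m]$. Proposition 1 gives $\emptyset\ne E_m(F)\subset\alpha\text{-Min}\,F$, as well as (i) and (ii).

In (iii), let $(R_n,\lambda_n)$ be a parameter corresponding to $z_n$. By (3), $x_n$ minimizes $\Phi^{R_n,\lambda_n}\circ F$ up to an error $(L+m)\varepsilon_n$. Given a cluster point $x$, pass to a subnet along which $x_n\to x$ and $(R_n,\lambda_n)\to(R,\lambda)$. Along it, $\Phi^{R_n,\lambda_n}\to\Phi^{R,\lambda}$ uniformly on $\mathcal C$. By lower semicontinuity, $x$ minimizes $\Phi^{R,\lambda}\circ F$. The same argument, applied to a net in $E_m(F)$, shows that $E_m(F)$ is closed, and hence compact.

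For (iv), let $R=F(\bar x)$, and let $z_m$ minimize $\Phi^{R,m}\circ F$. Comparison with $\bar x$ gives
$$m\,p_\alpha(F(z_m),R)\le\Phi_\alpha(R)-\Phi_\alpha(F(z_m))\le2L .$$
Let $z$ be a cluster point of $\{z_m\}$. For each $\varepsilon>0$, we have $F(z)\le^\alpha F(z_m)+\varepsilon e$ for infinitely many $m$. Hence $F(z)\le^\alpha R$, and so $F(z)\sim^\alpha R$ by minimality. It follows that $\rho_\alpha(F(z_m),R)\le\varepsilon$ for infinitely many $m$. Since the sets $E_m(F)$ increase, (iv) follows. □

*Remark 1* For metrizable $M$, statement (iii) is the generalized well-posedness of [21] with $E_m(F)$ in place of $\alpha\text{-Min}\,F$. Example 1 shows that some such replacement is necessary.

Requirement (2) alone can be met with the same exponent for all three relations.

**Proposition 2** *For every $\alpha$ and every $d\ge2$, some rule on $\mathcal P_\alpha$ satisfies* (2) *with $\omega(t)=t^{2/(d+1)}$.*

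*Proof* By (9), $\int_\Omega|d_A^2-d_B^2|\ge c\,\rho_l(A,B)^{(d+1)/2}$. Together with (6), this gives, for $\alpha=l$, $\Phi=\Phi_l$ and $\varepsilon\ge0$,
$$A\le^\alpha B+\varepsilon e\ \Longrightarrow\ c\,\rho_\alpha(A,B)^{(d+1)/2}\le\Phi(B)-\Phi(A)+C\varepsilon.\tag{10}$$
The relation $A\le^uB+\varepsilon e$ is equivalent to $-B\le^l-A+\varepsilon e$. So (10) holds for $\alpha=u$ with $\Phi(A)=-\Phi_l(-A)$, and for $\alpha=s$ with the sum of the two functions.

Since (10) implies (3), the function $\Phi\circ F$ has a minimizer $x_F$. Taking $A=F(x)$ and $B=F(x_F)$ in (10) gives (2), and hence also the minimality of $x_F$. □

## 4 Links Between Stability and the Set Order Relation

We first translate a family of set optimization problems into problems about functions. Identify $V$ isometrically with a convex body in $\mathbb R^{d-1}$ having $0$ in its interior, and let $\|\cdot\|$ be the supremum norm on $V$.

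For $\theta>0$, let $\Sigma$ be the set of functions $h$ on $V$ such that

- $h$ is convex if $\alpha\in\{u,s\}$, and concave if $\alpha=l$;
- $\|h\|\le\theta$, and $h$ has Lipschitz constant at most $\theta/(10(1+\operatorname{diam}V))$.

The set $\Sigma$ is compact and convex in $C(V)$. Its elements satisfy $\operatorname{osc}h:=\max h-\min h\le\theta/10$.

**Lemma 3** *If $\theta$ is small enough, there is a map $F_0:\Sigma\to\mathcal C$ in $\mathcal P_\alpha$ such that $p_\alpha(F_0(h),F_0(g))\le t$ if and only if $h\le g+t$, for all $h,g\in\Sigma$ and $t\ge0$.*

*Proof* Let $\alpha\in\{u,s\}$. Each $h\in\Sigma$ is the maximum of its supporting affine functions with slope at most the Lipschitz constant of $h$. In the original coordinates, these have the form $\langle\cdot,a\rangle$ with $|a|\le C_0\theta$, where $C_0$ depends only on $K$ and $e$. Put
$$F_0(h)=\operatorname{conv}\Big(\{a\mid|a|\le C_0\theta,\ \langle\cdot,a\rangle\le h\text{ on }V\}\cup\{-C_0\theta e\}\Big).$$
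Then $\sigma^u_{F_0(h)}=h$ and $\sigma^l_{F_0(h)}=-C_0\theta$. Also $F_0(h)\subset\mathbb B$ for small $\theta$.

For $\alpha=l$, apply this construction to $-h$ and reflect the resulting set in the origin, so that $\sigma^l_{F_0(h)}=h$. All assertions now follow from Lemma 1. □

Fix such a $\theta$. Applied to the restrictions of $F_0$, a rule selects a pointwise minimal element $S(M)$ from every nonempty compact convex set $M\subset\Sigma$. Writing $D(M,M')=D(F_0|_M,F_0|_{M'})$, we can restate (1) as
$$\|S(M)-S(M')\|\le C\omega(D(M,M')).\tag{11}$$
For a consistent rule, $S(M)\in M'\subset M$ implies $S(M')=S(M)$.

We also fix a smooth function $\chi$ on $\mathbb R^{d-1}$, supported in the open unit ball, with $0\le\chi\le1=\chi(0)$. The next proof uses many disjoint bumps of width $r$ and height $r^2$, as in the lower bound for the metric entropy of convex bodies [8].

**Theorem 4** *Let $\alpha\in\{l,u,s\}$ and $d\ge2$. If $\mathcal P_\alpha$ has an $\omega$-stable rule, then $\omega(t)\ge c\,t^{2/(d+1)}$ for all small $t>0$.*

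*Proof* For small $r>0$, choose $N\ge cr^{1-d}$ points $v_i\in V$ at mutual distances at least $2r$. Put $b_i(v)=\chi((v-v_i)/r)$, $\eta=\tau'r^2$ and $\lambda=2/(N-2)$. Define
$$P=\Big\{x\in[-1,1]^N\ \Big|\ \sum_ix_i=0\Big\},\qquad h_x(v)=\pm\tau|v|^2+\eta\sum_ix_ib_i(v),$$
with the minus sign for $\alpha=l$. Fix $\tau>0$ small and then $\tau'>0$ small, independently of $r$. Then
$$M=\{h_x\mid x\in P\}\qquad\text{and}\qquad M_i=\{h_x+\lambda\eta x_i\mid x\in P\}$$
are compact convex subsets of $\Sigma$, and $D(M,M_i)\le\lambda\eta\le Cr^{d+1}$.

We claim that every minimal element of $M_i$ has $x_i=-1$. Suppose that $x\in P$ and $x_i>-1$. Put $y_i=-1$ and
$$y_j=x_j+\frac{(1+x_i)(1-x_j)}{N-1+x_i}\qquad(j\ne i).$$
Then $y\in P$, and $0\le y_j-x_j\le\lambda(1+x_i)$ for $j\ne i$. Since the bumps have disjoint supports,
$$h_y+\lambda\eta y_i\le h_x+\lambda\eta x_i,$$
with strict inequality at $v_i$. This proves the claim.

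Write $S(M)=h_{\bar x}$, and choose $i$ with $\bar x_i\ge0$. Evaluation at $v_i$ gives $\|S(M)-S(M_i)\|\ge\eta$. By (11), $\tau'r^2\le C\omega(Cr^{d+1})$ for all small $r$, which is the assertion. □

To separate the three relations, we borrow two ideas from consumer theory: equilibrium prices and the weak axiom of revealed preference (see [17]). For a Borel probability measure $\mu$ on $V$, write $\mu(h)=\int h\,d\mu$. We call $\mu$ a *price* at $f\in\Sigma$ if
$$S\big(\{h\in\Sigma\mid\mu(h)\ge\mu(f)\}\big)=f .$$

**Lemma 4** *For an $\omega$-stable rule, every $f\in\Sigma$ with $\|f\|\le\theta/2$ has a price.*

*Proof* Let $M_\mu=\{h\in\Sigma\mid\mu(h-f)\ge0\}$. For $h\in\Sigma$, the function $h^\nu=h-\nu(h-f)$ satisfies $\|h^\nu-f\|\le\theta/5$, and so it belongs to $M_\nu$. If $h\in M_\mu$, then $h^\nu\le h+(\mu-\nu)(h-f)$. Hence
$$D(M_\mu,M_\nu)\le\sup_{h\in\Sigma}|(\mu-\nu)(h-f)| .$$
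By (11) and the compactness of $\Sigma$, the map $\mu\mapsto S(M_\mu)$ is weak\*-to-norm continuous.

On the weak\* compact convex set of probability measures, consider
$$\varphi(\mu,\nu)=(\mu-\nu)\big(S(M_\mu)-f\big).$$
This function is continuous in $\mu$, affine in $\nu$, and zero on the diagonal. Under these conditions, Ky Fan's inequality [9] gives a measure $\mu$ with $\varphi(\mu,\nu)\le0$ for all $\nu$. Thus
$$\nu(S(M_\mu)-f)\ge\mu(S(M_\mu)-f)\ge0\qquad\text{for all }\nu,$$
that is, $S(M_\mu)\ge f$. Since $f\in M_\mu$ and $S(M_\mu)$ is minimal, $S(M_\mu)=f$. □

**Lemma 5** *Consider a consistent $t^\gamma$-stable rule. Let $z_0,\dots,z_n\in\Sigma$ satisfy $\|z_0\|+2\sum_i\|z_{i+1}-z_i\|\le\theta/4$. Then there are probability measures $\mu_0,\dots,\mu_n$ such that the following hold, with $c>0$ depending only on the rule.*

(i) *If $0\le b\le\theta/2$ and $z_i-b\in\Sigma$, then $\mu_i(b)\ge c\|b\|^{1/\gamma}$.*

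(ii) *For $i<n$, we have $(\mu_{i+1}-\mu_i)(z_{i+1}-z_i)\ge c\,(\operatorname{osc}(z_{i+1}-z_i))^{1/\gamma}$.*

*Proof* Put $f_0=z_0$. Recursively, let $\mu_i$ be a price at $f_i$, and put
$$f_{i+1}=f_i+(z_{i+1}-z_i)-\mu_i(z_{i+1}-z_i).$$
Each $f_i-z_i$ is constant and $\|f_i\|\le\theta/4$. So $f_i\in\Sigma$, and Lemma 4 applies at every step. Moreover, $\mu_i(f_{i+1}-f_i)=0$.

Write $[f,g]$ for the segment joining $f$ and $g$. By consistency,
$$S([f_i,g])=f_i\qquad\text{whenever }g\in\Sigma\text{ and }\mu_i(g-f_i)\ge0.\tag{12}$$

(i) By (12), the rule selects $f_i$ from $[f_i,\,f_i-b+\mu_i(b)]$. From $[f_i,\,f_i-b]$, it must select the only minimal element $f_i-b$. These two problems are at distance at most $\mu_i(b)$. By (11), $\|b\|\le C\mu_i(b)^\gamma$.

(ii) The left-hand side equals $a:=\mu_{i+1}(f_{i+1}-f_i)$, and $|a|\le\theta/2$. By (12), the rule selects $f_i$ from $[f_i,f_{i+1}]$, and it selects $f_{i+1}$ from $[f_i+a_+,\,f_{i+1}]$. Hence $\|f_{i+1}-f_i\|\le Ca_+^\gamma$.

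If $a$ were negative, this would give $f_{i+1}=f_i$ and so $a=0$, a contradiction. Thus $a\ge0$. The assertion now follows from $\operatorname{osc}(z_{i+1}-z_i)\le2\|f_{i+1}-f_i\|$. □

**Theorem 5** *Let $d\ge2$, and suppose that $\mathcal P_\alpha$ has a consistent $t^\gamma$-stable rule.*

(i) *For every $\alpha$, we have $\gamma\le1/2$.*

(ii) *For $\alpha\in\{u,s\}$, we have $\gamma\le2/(d+2)$.*

*Proof* (i) Fix a small nonconstant affine function $\ell$, and apply Lemma 5 to $z_i=(i/n)\ell$. Summing the inequalities of Lemma 5 (ii) gives
$$c\,n^{1-1/\gamma}\le\frac1n(\mu_n-\mu_0)(\ell)\le\frac Cn .$$Letting $n\to\infty$, we obtain $\gamma\le1/2$.

(ii) We move a sharp fold across $V$. Stability will force the price to put a definite mass on the fold in each position, while consistency bounds the sum of these masses.

Write $v=(v_1,v')\in\mathbb R\times\mathbb R^{d-2}$, and fix $r_0>0$ with $[-2r_0,2r_0]^{d-1}\subset V$. For small $\varepsilon>0$, put $n=\lfloor r_0/\varepsilon\rfloor$ and
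$$z_i(v)=\tau\Big(|v|^2+\sqrt{(v_1-i\varepsilon)^2+\varepsilon^2}\Big),\qquad0\le i\le n .$$
Then $\|z_{i+1}-z_i\|\le\tau\varepsilon$. Fix $\tau>0$, independently of $\varepsilon$, so small that Lemma 5 applies and the $z_i$ have at most half the Lipschitz constant allowed in $\Sigma$.

The function $t\mapsto\sqrt{t^2+\varepsilon^2}$ is convex, and its second derivative is at least $1/(12\varepsilon)$ for $|t|\le2\varepsilon$. So, for $1\le i<n$, the second difference
$$w_i=z_{i+1}-2z_i+z_{i-1}$$
is nonnegative on $V$. On the strip $|v_1-i\varepsilon|\le\varepsilon$, we have
$$w_i\ge\frac{\tau\varepsilon}{12},\qquad\nabla^2z_i\succeq\frac\tau{12}\operatorname{diag}(\varepsilon^{-1},1,\dots,1).\tag{13}$$

Choose $N\ge c\,\varepsilon^{-(d-2)/2}$ points $\xi_j\in[-r_0,r_0]^{d-2}$ at mutual distances at least $2\sqrt\varepsilon$. For $d=2$, take $N=1$ and omit $v'$. Define
$$b_{ij}(v)=\tau'\varepsilon\,\chi\Big(\frac{v_1-i\varepsilon}{\varepsilon},\ \frac{v'-\xi_j}{\sqrt\varepsilon}\Big).$$
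For fixed $i$, these functions have disjoint supports contained in the strip. They satisfy
$$\|b_{ij}\|=\tau'\varepsilon,\qquad|\nabla b_{ij}|\le C\tau',\qquad\nabla^2b_{ij}\preceq C\tau'\operatorname{diag}(\varepsilon^{-1},1,\dots,1).$$
By (13), we can fix $\tau'>0$, independently of $\varepsilon$, so that $z_i-b_{ij}\in\Sigma$ and $\sum_jb_{ij}\le w_i$. Lemma 5 (i) then gives
$$\mu_i(w_i)\ge\sum_j\mu_i(b_{ij})\ge cN\varepsilon^{1/\gamma}.$$

Put $s_i=\mu_i(z_{i+1}-z_i)$, so that $|s_i|\le\tau\varepsilon$. By Lemma 5 (ii),
$$s_i-s_{i-1}=\mu_i(w_i)+(\mu_i-\mu_{i-1})(z_i-z_{i-1})\ge cN\varepsilon^{1/\gamma}.$$
Summing over $1\le i<n$, we obtain
$$c\,\varepsilon^{-1}\,\varepsilon^{-(d-2)/2}\,\varepsilon^{1/\gamma}\le2\tau\varepsilon .$$
Letting $\varepsilon\to0$ gives $1/\gamma\ge(d+2)/2$. □

Theorems 1, 2, 4 and 5 combine as follows.

**Corollary 1** *Let $\gamma_\alpha$ be the supremum of the exponents $\gamma$ for which $\mathcal P_\alpha$ has a consistent $t^\gamma$-well-posed rule. For every ordering cone as in Section 2 and every $d\ge2$,*
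$$\gamma_l=\min\Big\{\frac12,\frac2{d+1}\Big\},\qquad\frac1d\le\gamma_u,\ \gamma_s\le\frac2{d+2}.$$
*For $d=2$, all three numbers equal $1/2$. For $d\ge3$, we have $\max\{\gamma_u,\gamma_s\}<\gamma_l$, and $\gamma_l$ does not increase if consistency is dropped. For $d\ge4$, the modulus in Theorem 1 is optimal among all rules, up to a constant factor near $0$.*

*Remark 2* The asymmetry comes from the sign of $w_i$. Upper support functions are convex, so the average of two neighboring folds is worse than the fold between them. Lower support functions are concave, so for $\le^l$ the corresponding average is better, and the argument gives no obstruction. By Proposition 2, the loss in Theorem 5 (ii) is due to requirement (1) together with consistency.

*Remark 3* We have not determined $\gamma_u$ and $\gamma_s$ for $d\ge3$, or whether the logarithm in $\omega_3$ is necessary. We also do not know whether inconsistent rules can exceed the bounds of Theorem 5 when these are smaller than $2/(d+1)$.
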